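# Sharp deviation bounds for unbalanced minibatch Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport is often applied to datasets of size $n$ by averaging the loss over $k$ minibatches of size $m$. Fatras, Séjourné, Courty and Flamary (2021) proved that this average is within $O(\sqrt{m/n}+1/\sqrt k)$ of its expectation. We show that the right order is $\Lambda_m\sqrt{1/n+1/(km)}$, where $\Lambda_m$ is explicit for every Csiszár penalty and every entropic regularization. A minimax lower bound matches it, up to universal factors in the error and in the size of the ground cost. For the Kullback-Leibler penalty, this gains a factor $\sqrt m$ and requires no bound or moment condition on the cost. Other penalties have a phase transition, beyond which the earlier rate is optimal. We also control the whole averaged transport plan in operator norm.

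## 1. Introduction

Many learning problems are solved by minimizing a discrepancy between two distributions known through samples. Optimal transport (OT) is a popular choice because it reflects the geometry of the data. It is expensive on large datasets, so it is commonly computed on small random subsets and then averaged. One then needs to know how many samples and subsets make this average reliable.

**Minibatch Unbalanced OT.** Fatras et al. (2021a) proposed to solve unbalanced OT (UOT) on each minibatch, so that badly matched samples can be discarded. Their Theorem 1 compares the average $\widetilde h_k^m$ over $k$ minibatches with its expectation $E_h$. For probability measures and a cost bounded by $M$, it states that with probability at least $1-\delta$,

$$
|\widetilde h_k^m-E_h|\le M\left(\sqrt{\frac{\log(2/\delta)}{2\lfloor n/m\rfloor}}+\sqrt{\frac{2\log(2/\delta)}{k}}\right).\tag{1}
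$$

It also bounds the deviation of each row sum of the averaged plan by $\mathfrak M\sqrt{2\log(2/\delta)/k}$, where $\mathfrak M$ is the largest mass of a minibatch plan. Bound (1) gets worse as $m$ grows, and it is vacuous for the common choice $k=1$. It also grows with the distance of outliers.

**Contributions and outline.** We determine how the deviation depends on the batch size and on the marginal penalty. For the Kullback-Leibler (KL) penalty with weight $\tau$ and regularization $\varepsilon\ge0$, we obtain

$$
|\widetilde h_k^m-E_h|\le 2\min(M,\,2\tau+\varepsilon)\sqrt{\Big(\frac1n+\frac1{km}\Big)\log\frac2\delta},\tag{2}
$$

where $M=\infty$ is allowed. Section 2 reviews earlier work. Section 3 measures how UOT reacts when samples are replaced. Section 4 gives the upper and lower bounds for general penalties, followed by bounds on the plan. Section 5 treats the usual penalties. Proofs are in the supplementary material.

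**Notations.** Let $\alpha,\beta$ be probability measures on a space $\mathcal X$, and let $\boldsymbol X\sim\alpha^{\otimes n}$ and $\boldsymbol Y\sim\beta^{\otimes n}$ be independent. The ground cost $c:\mathcal X^2\to[0,\infty)$ is measurable, with $c\le M\in(0,\infty]$.

The entropy $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\phi(1)=0$ and $\phi'_\infty=\lim_{s\to\infty}\phi(s)/s>0$. When $M=\infty$ we assume $\phi(0)<\infty$. For $\tau>0$ and $\varepsilon\ge0$ we write

$$
\phi_{\rm KL}(s)=s\log s-s+1,\qquad \psi=\tau\phi,\qquad \Psi=\psi+\varepsilon\phi_{\rm KL}.
$$

We set $\bar M=M$ if $\varepsilon=0$, and $\bar M=2M$ otherwise.

## 2. Related work and background

**Unbalanced Optimal Transport.** We use the penalized formulation of Liero et al. (2018), with entropic regularization. A plan $\Pi\in\mathbb R_+^{m\times m}$ has density and marginal densities

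$$
P_{ij}=m^2\Pi_{ij},\qquad \sigma_i=m\sum_j\Pi_{ij},\qquad \rho_j=m\sum_i\Pi_{ij}.
$$

Given two $m$-tuples $\boldsymbol x,\boldsymbol y$ and $C_{ij}=c(x_i,y_j)$, the loss $\operatorname{OT}(\boldsymbol x,\boldsymbol y)$ is the minimum over $\Pi$ of

$$
\mathcal F(\Pi,C)=\langle C,\Pi\rangle+\frac1m\sum_i\psi(\sigma_i)+\frac1m\sum_j\psi(\rho_j)+\frac{\varepsilon}{m^2}\sum_{i,j}\phi_{\rm KL}(P_{ij}).
$$

The unbalanced Sinkhorn divergence (Séjourné et al., 2019) is

$$
S(\boldsymbol x,\boldsymbol y)=\operatorname{OT}(\boldsymbol x,\boldsymbol y)-\tfrac12\operatorname{OT}(\boldsymbol x,\boldsymbol x)-\tfrac12\operatorname{OT}(\boldsymbol y,\boldsymbol y).
$$

**Statistics of minibatch and unbalanced OT.** The rate in (1) also appears for balanced OT (Fatras et al., 2020; 2021b) and for partial OT (Nguyen et al., 2022). Maurer (2022) proved Bernstein inequalities for incomplete U-statistics, which take variance and interaction coefficients of the kernel as inputs. Andrade et al. (2026) bound the sampling error of full UOT plans for $\varepsilon>0$ and Lipschitz costs on compact spaces. Boïté et al. (2026) study the bias of balanced minibatch plans.

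**Concentration of measure.** For balanced OT with a bounded cost, one sample changes the loss by $O(1/m)$, so McDiarmid's inequality applies (Weed and Bach, 2019). Whenever such a bound holds, gaining $\sqrt m$ in (1) is routine. As we show below, it can fail for UOT.

We use instead the weighted Lipschitz condition of Talagrand (1995) and Marton (1996), which Samson (2017) studied for sampling without replacement. Our main task is to construct weights of the optimal size for UOT. The construction borrows the splitting of mass used in semi-couplings (Chizat et al., 2018), and the link between fractional subadditivity and concentration (Vondrák, 2010).

## 3. Sensitivity of UOT to sampling

Take the KL penalty with $\varepsilon=0$. Put all targets and $j$ sources at one point, and send the other sources infinitely far away. The loss tends to $2\tau(1-\sqrt{j/m})$. A single sample can thus change it by $2\tau/\sqrt m$, and McDiarmid's inequality gives no gain in $m$.

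However, this sample is influential only because it serves every target, and few sources can do so at the same time. The following quantity captures this trade-off.

**Definition 1 (Sensitivity).** For $L\in(0,\infty)$ and $p\in(0,1]$, let

$$
U(L)=\min_{\theta\ge0}\{L\theta+\psi(\theta)\},\qquad H(p)=\min_{\theta\ge0}\{\psi(\theta)+p\Psi(\theta/p)\},
$$

and let $U(\infty)=\psi(0)$. We define

$$
\Gamma_m(L)=\max_{1/m\le p\le1}\frac{U(L)-H(p)}{\sqrt p},\qquad \Lambda_m(L)=\Gamma_m(L)+\min(\varepsilon,L).
$$

Here $U(L)$ is the price of serving a unit of target mass at ground cost $L$. The quantity $H(p)$ is the price of serving it at ground cost zero from a source of mass $p$.

**Definition 2 (Stability).** Let $f(\boldsymbol x,\boldsymbol y)$ be invariant under permutations within each tuple. It is *$v$-stable* if for every $(\boldsymbol x,\boldsymbol y)$ there are nonnegative vectors $w,w'$ with $\|w\|_2^2\le v$ and $\|w'\|_2^2\le v$ such that, for all $(\boldsymbol x',\boldsymbol y')$,

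$$
f(\boldsymbol x',\boldsymbol y')-f(\boldsymbol x,\boldsymbol y)\le\sum_{i:\,x_i'\ne x_i}w_i+\sum_{j:\,y'_j\ne y_j}w'_j .
$$

**Lemma 1 (Impact of replaced samples).** *The loss $\operatorname{OT}$ is $4\Lambda_m(\bar M)^2/m$-stable.*

The second lemma concerns the plans. With the KL penalty, one row can carry mass close to $1/\sqrt m$. The operator norm is nevertheless no larger than that of a balanced plan.

**Lemma 2 (Norm of optimal plans).** *Let $\Pi$ be an optimal plan.*

*(a) If $\phi=\phi_{\rm KL}$, then $\|\Pi\|_{\rm op}\le1/m$, and $\operatorname{OT}$ is $\min(M,2\tau+\varepsilon)^2/m$-stable.*

*(b) For any $\phi$ and any finite $L>\bar M$, we have $\|\Pi\|_{\rm op}\le s_L/m$, where $s_L=\sup\{s\ge1:\Psi'_-(s)\le L\}$.*

Here $\Psi'_-$ is the left derivative, taken to be $+\infty$ to the right of the domain of $\Psi$. The number $s_L$ is finite if $L<\tau\phi'_\infty$, and $s_L\le e^{L/\varepsilon}$ if $\varepsilon>0$.

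## 4. Concentration of Unbalanced Minibatch Optimal Transport

### 4.1 Minibatch estimators

We use the estimators of Fatras et al. (2021a). Let $m\le n$, and let $\mathcal P^m$ be the set of $m$-tuples of distinct indices in $\{1,\dots,n\}$.

**Definition 3 (Minibatch UOT).** Let $h\in\{\operatorname{OT},S\}$. Let $(I^l,J^l)_{l\le k}$ be independent and uniform on $\mathcal P^m\times\mathcal P^m$, and independent of the data. We set

$$
\widetilde h_k^m=\frac1k\sum_{l=1}^kh(\boldsymbol X_{I^l},\boldsymbol Y_{J^l}),\qquad \bar h^m=\mathbb E[\widetilde h_k^m\mid\boldsymbol X,\boldsymbol Y],\qquad E_h=\mathbb E\,\widetilde h_k^m .
$$

For each $(I,J)$, fix an optimal plan and pad it with zeros to an $n\times n$ matrix $\Pi_{I,J}$. We denote by $\widetilde\Pi_k^m$ the average of these matrices over the $k$ drawn pairs, and by $\overline\Pi^m$ their average over all pairs.

### 4.2 Deviation bounds

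**Theorem 1 (Deviation bound).** *Let $h=\operatorname{OT}$, $k\ge1$, $m\le n$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
|\widetilde h_k^m-E_h|\le4\Lambda_m(\bar M)\sqrt{\Big(\frac1n+\frac1{km}\Big)\log\frac2\delta}.
$$

*For $\phi=\phi_{\rm KL}$, bound (2) holds with probability at least $1-\delta$. For $h=S$, both statements hold with the right-hand side doubled.*

Since $\Lambda_m(\bar M)\le4M\sqrt m$, this is never worse than (1) by more than a universal factor.

The minibatches contain at most $N=\min(n,km)$ distinct source samples. The next result applies to every estimator that sees this many samples, and in particular to $\widetilde h_k^m$.

**Theorem 2 (Lower bound).** *Let $M<\infty$, $\mathcal X=\{0,1\}$, $c(x,y)=M|x-y|^2$ and $h\in\{\operatorname{OT},S\}$. Let $\delta<1/4$ satisfy $\log\frac1{4\delta}\le N/m$. There is a distribution $\beta$ with the following property. For every possibly randomized estimator $\widehat E$ based on $N$ independent source samples, there is $\alpha$ such that, with probability at least $\delta$,*

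$$
|\widehat E-E_h|\ge\frac{\Lambda_m(M/3)}{300}\sqrt{\frac{\log(1/(4\delta))}{N}}.
$$

We have $1/N\ge\frac12(1/n+1/(km))$, and $\delta=1/8$ is always admissible. For admissible $\delta\le1/8$, the two theorems therefore agree for all $\phi,\tau,\varepsilon,n,m,k$, up to a universal factor in the error and a factor at most $6$ in the argument of $\Lambda_m$. The second gap disappears in the worst case over all costs, because $\Lambda_m(L)\to\Lambda_m(\infty)$ as $L\to\infty$.

### 4.3 Transport plans

**Theorem 3 (Deviation of the plan).** *Fix the data. Let $Z=\widetilde\Pi_k^m-\overline\Pi^m$, $\kappa=m\max_{I,J}\|\Pi_{I,J}\|_{\rm op}$ and $\mathfrak r=\min(\mathfrak M,\kappa/\sqrt m)$, and fix $i\le n$. Each of the following holds with probability at least $1-\delta$:*

$$
\begin{aligned}
|(Z\mathbf 1)_i|&\le\mathfrak r\left(\sqrt{\frac{2m\log(2/\delta)}{nk}}+\frac{2\log(2/\delta)}{3k}\right),\\
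\|Z\mathbf 1\|_2&\le\kappa\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt{km}},\\
\|Z\|_{\rm op}&\le\kappa\left(\sqrt{\frac{2\log(2n/\delta)}{kmn}}+\frac{4\log(2n/\delta)}{3km}\right).
\end{aligned}
$$

Lemma 2 bounds $\kappa$. For the KL penalty it gives $\kappa\le1$ for every cost. The leading term for one row then drops from $1/\sqrt k$ to $1/\sqrt{nk}$, and the whole marginal vector deviates by $O(1/\sqrt{km})$. The latter order is attained: for a zero cost, $\mathbb E\|Z\mathbf 1\|_2^2=(1-m/n)/(km)$.

## 5. Applications to usual penalties

### 5.1 Kullback-Leibler, Pearson and Total Variation

**Proposition 1.** *If $\phi(s)$ is $\phi_{\rm KL}(s)$, $(s-1)^2$ or $|s-1|$, then for all $m,L,\tau,\varepsilon$,*

$$
\tfrac12\min(L,\tau)\le\Gamma_m(L)\le\min(L,2\tau).
$$

For these penalties, and for admissible $\delta\le 1/8$, the minimax error is therefore

$$
\min(M,\tau+\varepsilon)\sqrt{\frac{\log(1/\delta)}{\min(n,km)}}
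$$

up to universal constants. About $n/m$ minibatches, or one pass over the data, already give the accuracy $1/\sqrt n$.

### 5.2 Penalties under which creating mass is cheap

If mass is cheap to create, one well-placed sample can serve a constant fraction of the batch. Larger batches then no longer reduce the fluctuations.

**Proposition 2 (Phase transition).** *Fix $\phi,\tau,\varepsilon$ and $M<\infty$.*

*(a) If $\varepsilon>0$ or $M<\tau\phi'_\infty$, then $\sup_m\Lambda_m(\bar M)<\infty$.*

*(b) Suppose that $\varepsilon=0$, that $\phi$ is differentiable at $1$, and that $U(M)>U(\tau\phi'_\infty)$. There is $c_0=c_0(\phi,\tau,M)>0$ such that, for all large $m$, Theorem 2 holds with $c_0\sqrt m$ in place of $\Lambda_m(M/3)/300$.*

The reverse KL entropy $s-1-\log s$ and the Hellinger entropy $(\sqrt s-1)^2$ both have $\phi'_\infty=1$ and a strictly increasing $U$. Without regularization, their rate is thus $\sqrt{1/n+1/(km)}$ when $M<\tau$. When $M>\tau$, the rate $\sqrt{m/n+1/k}$ of (1) cannot be improved.

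Every intermediate exponent occurs as well. Let $\varepsilon=0$ and $\zeta\in(0,1)$, and take $\phi=\phi_{\rm KL}$ on $[0,1]$ and $\phi=\zeta\phi_{\rm KL}$ on $[1,\infty)$. The minimizer in $H(p)$ is $\theta=p^{\zeta/(1+\zeta)}$, and

$$
U(\infty)-H(p)=\tau\big((1+\zeta)\theta-\zeta p\big)\in[\tau\theta,2\tau\theta].
$$

Hence $\Lambda_m(\infty)$ is of order $\tau m^{1/2-\zeta/(1+\zeta)}$.

## 6. Conclusion

The fluctuations of minibatch UOT are governed by one explicit quantity, $\Lambda_m$. For the KL penalty it stays bounded however large the batch and however distant the outliers, while for other penalties it can grow like $\sqrt m$. Our results concern measures of unit mass and deviations around $E_h$. They do not address the bias between $E_h$ and the population UOT cost.

---

# Supplementary material

**Outline.**

- Section A collects elementary facts.
- Section B proves the UOT lemmas and then the three theorems.
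- Section C proves the propositions of Section 5.

## A. Basic properties

The energy $\mathcal F$ is lower semicontinuous, and it is coercive because $\phi'_\infty>0$. Optimal plans therefore exist. The plans $P\equiv1$ and $P\equiv0$ give $0\le\operatorname{OT}\le\min(M,2\psi(0)+\varepsilon)<\infty$. The loss is measurable, as an infimum of affine functions of $C$.

The functions $\psi$ and $\Psi$ are nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$. Both minima in Definition 1 can thus be restricted to $\theta\in[0,1]$. We write $\theta_*\in[0,1]$ for a minimizer in $U(L)$. It follows that $U$ is nondecreasing and 1-Lipschitz, that $0\le U(L)\le L$, and, by lower semicontinuity, that $U(L)\to\psi(0)$ as $L\to\infty$.

The function $H$ is lower semicontinuous, so the maximum in $\Gamma_m$ is attained. It is convex, as a partial minimum of a jointly convex function. Since $H\ge0=H(1)$, it is nonincreasing on $(0,1]$, and

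$$
U(L)\le\Gamma_m(L)\le\sqrt m\,U(L).\tag{3}
$$

Suppose that $\theta$ attains $H(p)<\infty$, and put $s=\theta/p$. For finite $L$, the inequality $U(L)\le L\theta+\psi(\theta)$ gives

$$
U(L)-H(p)\le p\,(Ls-\Psi(s))\le p\,\Psi^*(L),\tag{4}
$$

where $\Psi^*(L)=\sup_{s\ge0}\{Ls-\Psi(s)\}$. If $\varepsilon>0$, then $\Psi^*(L)\le\varepsilon(e^{L/\varepsilon}-1)$.

## B. Proofs of the main results

### B.1 Properties of Unbalanced Optimal Transport

#### B.1.1 Proof of Lemma 1

The proof has two parts. Lemma 1.1 transfers the bound on the cost into the entropy. Lemma 1.2 then builds the weights.

Fix a finite $L>\bar M$ and write $U=U(L)$. Define

$$
\widehat\psi(s)=U-Ls\ \text{ for } s\le\theta_*,\qquad \widehat\psi(s)=\psi(s)\ \text{ for } s\ge\theta_*.
$$

The function $\widehat\psi(s)+Ls$ is convex and nondecreasing. Hence $\widehat\psi$ is an entropy, with $\widehat\psi\le\psi$ and $\widehat\psi(0)=U$. Let $\widehat{\mathcal F}$ be the energy with $\widehat\psi$ in place of $\psi$.

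When $M=\infty$, we take $L=\infty$ and $\widehat\psi=\psi$, and Lemma 1.1 is not needed.

**Lemma 1.1 (Truncation).** *If $0\le C\le M$, then $\mathcal F$ and $\widehat{\mathcal F}$ have the same minimum and the same minimizers. All marginal densities of a minimizer lie in $[\theta_*,s_L]$.*

*Proof.* Let $\Pi$ minimize $\widehat{\mathcal F}$, and suppose that its smallest row density satisfies $\sigma_i<\theta_*$. Adding a small mass $t$ to row $i$ lowers the penalty of that row by $Lt$. We reach a contradiction in each of three cases.

*Case 1: all $\rho_j\ge1$.* The $\sigma_l$ and the $\rho_j$ have the same mean, so some $\sigma_l>1$. Then $\Pi_{lj}>\Pi_{ij}$ for some $j$. Move mass $t$ from $(l,j)$ to $(i,j)$. The column sums are unchanged. Neither the entropic term nor the penalty of row $l$ increases. The energy changes by at most $(M-L)t<0$.

*Case 2: some $\rho_{j'}<1$, and $\varepsilon=0$.* Add mass $t$ at $(i,j')$. The column penalty does not increase, so the energy changes by at most $(M-L)t<0$.

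*Case 3: some $\rho_{j'}<1$, and $\varepsilon>0$.* All entries of $P$ are positive. Indeed, on the segment from $P$ to the constant density $1$, a zero entry would give the entropic term initial slope $-\infty$, while the other terms have slopes bounded above by convexity.

The mean of $P_{ij}P_{lj'}$ over $(l,j)$ is $\sigma_i\rho_{j'}<\sigma_i$. The mean of $P_{lj}$ is at least $\sigma_i$. So $P_{ij}P_{lj'}<P_{lj}$ for some $(l,j)$. Add mass $t$ at $(i,j)$ and at $(l,j')$, and remove mass $t$ at $(l,j)$. The only marginals that change are those of row $i$ and column $j'$, and both gain $t$. The entropic term has derivative $\varepsilon\log(P_{ij}P_{lj'}/P_{lj})<0$. For small $t$, the energy changes by at most $(2M-L)t<0$.

Thus all $\sigma_i\ge\theta_*$, and by symmetry all $\rho_j\ge\theta_*$. Therefore $\mathcal F(\Pi,C)=\widehat{\mathcal F}(\Pi,C)$. Since $\widehat{\mathcal F}\le\mathcal F$, the minima and minimizers agree.

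Finally, suppose $\sigma_i>1$. Choose $j$ with $P_{ij}\ge\sigma_i$ and remove mass at $(i,j)$. The transport cost does not increase, and the column penalty increases at rate at most $L$. The row penalty and the entropic term together decrease at rate $\psi'_-(\sigma_i)+\varepsilon\log P_{ij}\ge\Psi'_-(\sigma_i)$. Optimality forces $\Psi'_-(\sigma_i)\le L$, that is, $\sigma_i\le s_L$. The same argument applies to columns. ∎

**Lemma 1.2 (Weights).** *The loss $\operatorname{OT}$ is $(U+\varepsilon+\Gamma_m(L))^2/m$-stable.*

*Proof.* The functions $g=U-\widehat\psi$ and $g_0=1-\phi_{\rm KL}$ are concave and vanish at $0$. We have $\widehat{\mathcal F}=2U+\varepsilon-G$, where

$$
G(\Pi,C)=\frac1m\sum_ig(\sigma_i)+\frac1m\sum_jg(\rho_j)+\frac\varepsilon{m^2}\sum_{i,j}g_0(P_{ij})-\langle C,\Pi\rangle .
$$

Let $\Pi$ be optimal for $(\boldsymbol x,\boldsymbol y)$. Put $W_{ij}=0$ if $\Pi_{ij}=0$, and otherwise

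$$
W_{ij}=\Pi_{ij}\left(\frac{g(\sigma_i)}{\sigma_i}+\frac{g(\rho_j)}{\rho_j}+\varepsilon\frac{g_0(P_{ij})}{P_{ij}}-C_{ij}\right).\tag{5}
$$

Then $G(\Pi,C)=\sum_{i,j}W_{ij}$.

*The stability inequality.* Let $\Pi^A$ be obtained from $\Pi$ by setting the entries in a set $A$ to zero. Concavity gives $g(ts)\ge tg(s)$ for $t\in[0,1]$. Applying this to every row and column, we get

$$
G(\Pi^A,C)\ge\sum_{(i,j)\notin A}W_{ij}.\tag{6}
$$

Since $\Pi$ maximizes $G$, taking $A=\{(i,j)\}$ shows that $W_{ij}\ge0$.

Now let $A$ be the union of the rows and columns where $(\boldsymbol x',\boldsymbol y')$ differs from $(\boldsymbol x,\boldsymbol y)$. The new cost $C'$ agrees with $C$ outside $A$. By Lemma 1.1 and (6),

$$
\operatorname{OT}(\boldsymbol x',\boldsymbol y')\le\widehat{\mathcal F}(\Pi^A,C')=\widehat{\mathcal F}(\Pi^A,C)\le\operatorname{OT}(\boldsymbol x,\boldsymbol y)+\sum_{(i,j)\in A}W_{ij}.
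$$

So $w_i=\sum_jW_{ij}$ and $w'_j=\sum_iW_{ij}$ are valid weights.

*The norm of the weights.* Let $b_{ij}=\Pi_{ij}/\rho_j$, with $0/0=0$, and let $b_i=\sum_jb_{ij}$. This is the share of the target mass served by row $i$, and $\sum_ib_i\le1$. A zero row has $w_i=0$. For any other row, set

$$
p_i=\frac1{mb_i}\ge\frac1m,\qquad \theta_i=\frac1{b_i}\sum_jb_{ij}\rho_j=p_i\sigma_i .
$$

By Lemma 1.1, $\widehat\psi=\psi$ at every $\sigma_i$ and $\rho_j$. We drop the cost in (5), and apply Jensen's inequality to the column terms and to the entropic terms:

$$
\begin{aligned}
w_i&\le\frac{U-\psi(\sigma_i)}m+b_i\big(U-\psi(\theta_i)\big)+\frac\varepsilon m\big(1-\phi_{\rm KL}(\sigma_i)\big)\\
&=\frac{U+\varepsilon}m+b_i\big[U-\psi(\theta_i)-p_i\Psi(\theta_i/p_i)\big].
\end{aligned}
$$

The bracket is at most $\Gamma_m(L)\sqrt{p_i}$. For $p_i\le1$ this is the definition of $\Gamma_m$. For $p_i>1$ it follows from (3), because the bracket is at most $U$. Hence

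$$
0\le w_i\le\frac{U+\varepsilon}m+\Gamma_m(L)\sqrt{\frac{b_i}m}.
$$

The triangle inequality and $\sum_i b_i\le1$ give $\|w\|_2\le(U+\varepsilon+\Gamma_m(L))/\sqrt m$. The bound on $w'$ is symmetric. ∎

*Proof of Lemma 1.* If $\varepsilon\le L$, then (3) gives $U+\varepsilon+\Gamma_m(L)\le2\Lambda_m(L)$, and we use Lemma 1.2.

If $\varepsilon>L$, we keep the plan unchanged when the samples change. This shows that $M\Pi\mathbf 1$ and $M\Pi^\top\mathbf 1$ are valid weights. By Lemma 1.1 their norms are at most $Ms_L/\sqrt m$, and $Ms_L\le eM\le2L\le2\Lambda_m(L)$.

In both cases $\operatorname{OT}$ is $4\Lambda_m(L)^2/m$-stable. If $M<\infty$, let $L\downarrow\bar M$. The function $\Lambda_m$ is continuous, and any limit point of valid weights is valid. ∎

#### B.1.2 Proof of Lemma 2

(a) At every positive entry, the first-order condition reads

$$
C_{ij}+\tau\log\sigma_i+\tau\log\rho_j+\varepsilon\log P_{ij}=0.\tag{7}
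$$

Let $\lambda=\varepsilon/(2\tau+\varepsilon)$. Since $C_{ij}\ge0$, we get $P_{ij}^\lambda(\sigma_i\rho_j)^{(1-\lambda)/2}\le1$. Therefore

$$
P_{ij}\le\left(\frac{P_{ij}}{\sqrt{\sigma_i\rho_j}}\right)^{1-\lambda}\le(1-\lambda)\frac{P_{ij}}{\sqrt{\sigma_i\rho_j}}+\lambda .
$$

Let $u,u'$ be nonnegative unit vectors. Nonzero rows satisfy $\sum_j\Pi_{ij}/\sigma_i=1/m$, and likewise for columns. The Cauchy-Schwarz inequality then gives

$$
u^\top\Pi u'\le(1-\lambda)\sum_{\Pi_{ij}>0}\Pi_{ij}\frac{u_i}{\sqrt{\sigma_i}}\frac{u'_j}{\sqrt{\rho_j}}+\frac\lambda{m^2}\sum_{i,j}u_iu'_j\le\frac1m .
$$

As $\Pi$ is nonnegative, $\|\Pi\|_{\rm op}\le1/m$. In particular, $\Pi\mathbf 1$ and $\Pi^\top\mathbf 1$ have norm at most $1/\sqrt m$.

Keeping the plan shows that $M$ times these vectors are valid weights when $M<\infty$. We may also run the proof of Lemma 1.2 with $L=\infty$. Then (5) and (7) give $W=(2\tau+\varepsilon)\Pi$, so $2\tau+\varepsilon$ times these vectors are valid weights too.

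(b) By Lemma 1.1, all row and column sums are at most $s_L/m$. The Cauchy-Schwarz inequality gives $u^\top\Pi u'\le s_L/m$. ∎

### B.2 Statistical proofs

#### B.2.1 Proof of Theorem 1

Part (b) of the next lemma is a known consequence of Marton's inequality (Boucheron et al., 2013, Theorem 8.6). Part (a) follows, with a different constant, from Samson (2017). We adapt Marton's coupling to obtain the constant used here.

**Lemma 3 (Concentration of stable functions).** *Let $f$ be a bounded, measurable, $v$-stable function of two $r$-tuples. Let the tuples be independent, and either (a) drawn without replacement from two fixed lists, or (b) drawn from $\alpha^{\otimes r}$ and $\beta^{\otimes r}$. Then $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\lambda^2v$ for all $\lambda\in\mathbb R$.*

*Proof.* (a) Fix the second tuple, and view $f$ as a function of the index tuple $I$ of the first. We can reorder any $I'$ so that its indices in common with $I$ keep their positions in $I$. Stability then gives

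$$
f(I')-f(I)\le\sum_{t=1}^rw_t(I)\,\mathbb 1\{I_t\notin I'\}.\tag{8}
$$

Let $\mu$ be the uniform law of $I$, and let $\nu$ be the law proportional to $e^{\lambda f}\mu$. We couple $I\sim\mu$ and $I'\sim\nu$ one coordinate at a time.

At step $t$, let $A$ and $A'$ be the sets of indices already chosen for $I$ and $I'$. Let $\mu_t$ be uniform outside $A'$, and let $\nu_t$ be the law of the $t$-th index under $\nu$ given $I'_1,\dots,I'_{t-1}$. Draw $(T_t,I'_t)$ from a maximal coupling of $(\mu_t,\nu_t)$. If $T_t\notin A$, set $I_t=T_t$. Otherwise, let $I_t$ be the image of $T_t$ under the increasing bijection from $A\setminus A'$ to $A'\setminus A$. Given the past, $I_t$ is uniform outside $A$, as required.

Put $D_t=\mathbb 1\{T_t\ne I'_t\}$. If $D_t=0$, then either $I_t=I'_t$, or $I'_t\in A$ and $I_t\in A'$. In both cases $I_t\in I'$ and $I'_t\in I$. By (8),

$$
f(I')-f(I)\le\sum_tw_t(I)D_t,\qquad f(I)-f(I')\le\sum_tw_t(I')D_t .
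$$

Let $\mathcal G_t$ be the history up to step $t$, and let $\xi_t=\nu_t/\mu_t$. The conditional law of $I$ given $\mathcal G_t$ depends only on $I_1,\dots,I_t$. So $\mathbb E[w_t(I)\mid\mathcal G_t]$ is determined by $\mathcal G_{t-1}$ and $T_t$. Likewise, $\mathbb E[w_t(I')\mid\mathcal G_t]$ is determined by $\mathcal G_{t-1}$ and $I'_t$. Maximality of the coupling gives

$$
\mathbb E[D_t\mid\mathcal G_{t-1},T_t]=(1-\xi_t(T_t))_+,\qquad \mathbb E[D_t\mid\mathcal G_{t-1},I'_t]=(1-1/\xi_t(I'_t))_+ .
$$

Taylor's formula gives $\phi_{\rm KL}(s)\ge(s-1)^2/(2\max(1,s))$. Thus, given $\mathcal G_{t-1}$, each of these two variables has second moment at most $2\,{\rm KL}(\nu_t|\mu_t)$. The Cauchy-Schwarz inequality and the chain rule for relative entropy yield

$$
|\mathbb E_\nu f-\mathbb E_\mu f|\le\sqrt{2v\,{\rm KL}(\nu|\mu)}.
$$

Consequently,

$$
\log\mathbb E_\mu e^{\lambda(f-\mathbb E_\mu f)}=\lambda(\mathbb E_\nu f-\mathbb E_\mu f)-{\rm KL}(\nu|\mu)\le\lambda^2v/2 .
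$$

As a function of the second tuple, $\mathbb E_\mu f$ satisfies (8) with weights $\mathbb E_\mu w'$, whose squared norm is at most $v$. Applying the same argument to it adds another $\lambda^2v/2$.

(b) Draw two independent lists of $n'$ i.i.d. points, and subsample each without replacement. The subsamples have laws $\alpha^{\otimes r}$ and $\beta^{\otimes r}$. By (a), $\mathbb Ee^{\lambda f}\le e^{\lambda^2v}\,\mathbb Ee^{\lambda\bar f}$, where $\bar f$ is the complete U-statistic on the lists. It is bounded and tends to $\mathbb Ef$ in probability as $n'\to\infty$. ∎

*Proof of Theorem 1.* Let $h$ be any bounded $v$-stable kernel. Given the data, the $k$ minibatches are independent, so Lemma 3(a) gives

$$
\mathbb E\big[e^{\lambda(\widetilde h_k^m-\bar h^m)}\mid\boldsymbol X,\boldsymbol Y\big]\le e^{\lambda^2v/k}.
$$

Next, $\bar h^m$ is $(vm/n)$-stable as a function of two $n$-tuples. To see this, let $w_i(I,J)$ be the weight of sample $i$ in minibatch $(I,J)$, with $w_i(I,J)=0$ if $i\notin I$. The averages $\bar w_i=\mathbb E_{I,J}\,w_i(I,J)$ are valid weights for $\bar h^m$. Since $\mathbb P(i\in I)=m/n$, the Cauchy-Schwarz inequality gives

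$$
\sum_i\bar w_i^2\le\frac mn\,\mathbb E_{I,J}\sum_iw_i(I,J)^2\le\frac{vm}n .
$$

The same holds for the target weights. Applying Lemma 3(b) to $\bar h^m$, we obtain

$$
\log\mathbb Ee^{\lambda(\widetilde h_k^m-E_h)}\le\lambda^2v\Big(\frac1k+\frac mn\Big).\tag{9}
$$

By Chernoff's bound, $|\widetilde h_k^m-E_h|\le2\sqrt{v(1/k+m/n)\log(2/\delta)}$ with probability at least $1-\delta$. Inserting the values of $v$ from Lemmas 1 and 2(a) proves the claims for $\operatorname{OT}$.

If $\operatorname{OT}$ is $v$-stable, so is the kernel $\frac12\operatorname{OT}(\boldsymbol x,\boldsymbol x)+\frac12\operatorname{OT}(\boldsymbol y,\boldsymbol y)$, with weights of the form $(w+w')/2$. Thus $S$ is a difference of two kernels satisfying (9). By the Cauchy-Schwarz inequality, it satisfies (9) with $4v$ in place of $v$. ∎

#### B.2.2 Proof of Theorem 2

Let $\alpha_q$ be the Bernoulli law with parameter $q$. For a fixed $\beta$, let $\mathcal E(q)$ be the value of $E_h$ when $\alpha=\alpha_q$. We first reduce the problem to a lower bound on $\mathcal E(0)-\mathcal E(q)$, using Le Cam's two-point method.

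**Lemma 4 (Two-point reduction).** *Let $\ell=\log\frac1{4\delta}$. Suppose that $\mathcal E(0)-\mathcal E(q)\ge\Delta\ge0$ and $0<\ell\le Nq$. For every estimator there is a Bernoulli law under which its error is at least $\frac\Delta7\sqrt{\ell/(Nq)}$ with probability at least $\delta$.*

*Proof.* Let $t=\sqrt{\ell/(2N)}\le\sqrt{q/2}$, and parametrize Bernoulli laws by $\sin^2\varphi$. Split $[0,\arcsin\sqrt q]$ into at most $\frac\pi2\sqrt q/t+1\le2.3\sqrt q/t$ intervals of length at most $t$. Across one of them, $\mathcal E$ changes by at least $\Delta t/(2.3\sqrt q)$.

The two endpoint laws have Hellinger affinity at least $\cos t\ge e^{-t^2}$. The two error probabilities of any test sum to at least half the squared affinity of the sample laws (Tsybakov, 2009, Lemma 2.3). Here this is at least $\frac12e^{-2Nt^2}=2\delta$. Under one of the two laws, the estimator is therefore off by at least half the gap with probability at least $\delta$. Finally, $4.6\sqrt2<7$. ∎

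It is enough to bound $\mathcal E(0)-\mathcal E(q)$ for $h=\operatorname{OT}$. Indeed, $\operatorname{OT}(\boldsymbol x,\boldsymbol x)$ is nonnegative and vanishes under $\alpha_0$, so this difference is at least as large for $h=S$.

Let $F(a,b)$ be the loss of a minibatch in which proportions $a$ of the sources and $b$ of the targets equal $1$. By convexity and symmetry, some optimal density is constant on each of the four blocks. We denote its values by $P_{00},P_{01},P_{10},P_{11}$, with the source label first. For $a=0$ this gives

$$
F(0,b)=\min_{x,y\ge0}\Big\{\psi\big((1-b)x+by\big)+(1-b)\Psi(x)+b\big(\Psi(y)+My\big)\Big\}.\tag{10}
$$

We also set

$$
F_*=F(0,1)=\min_{z\ge0}\{Mz+\psi(z)+\Psi(z)\},\qquad R_b=\min_{x\ge0}\{\psi((1-b)x)+(1-b)\Psi(x)\}.
$$

**Lemma 5 (Two competitors).** *We always have $F(a,b)\le F(0,b)+aF_*$. For $a>0$ and $0<b<1$,*

$$
F(a,b)\le R_b+b\,(H(a)+\varepsilon)+aF_*.\tag{11}
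$$

*Proof.* Let $z$ attain $F_*$. For the first bound, take $(P_{00},P_{01})$ optimal in (10) and $P_{10}=P_{11}=z$. By convexity of the column penalties, the energy is at most $(1-a)F(0,b)+aF_*$.

For the second bound, let $x$ attain $R_b$ and let $\theta$ attain $H(a)$. Take $(P_{00},P_{01},P_{10},P_{11})=(x,0,z,\theta/a)$. For the rows labelled $1$ and the columns labelled $0$, use

$$
\psi\big((1-b)z+b\theta/a\big)\le(1-b)\psi(z)+b\psi(\theta/a),\qquad \psi\big((1-a)x+az\big)\le(1-a)\psi(x)+a\psi(z).
$$

Collecting terms, the energy is at most $(1-a)R_b+bH(a)+\varepsilon(1-a)b+a(1-b)F_*$. ∎

*Proof of Theorem 2.* Let $L=M/3$, and write $U,\Gamma,\Lambda$ for $U(L),\Gamma_m(L),\Lambda_m(L)$. Put $B=U+\min(\varepsilon,L)$ and $\eta=\varepsilon e^{-L/\varepsilon}$, with $\eta=0$ if $\varepsilon=0$. We will use

$$
\min_{y\ge0}\{Ly+\varepsilon\phi_{\rm KL}(y)\}=\varepsilon-\eta\ge\tfrac12\min(\varepsilon,L).\tag{12}
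$$

By Lemma 4, it suffices to find $\beta$ and $q\in[1/m,1]$ such that

$$
\mathcal E(0)-\mathcal E(q)\ge\Lambda\sqrt q/42.\tag{13}
$$

Suppose first that $\Gamma\le20B$, so that $\Lambda\le21B$. Take $\beta=\alpha_1$ and $q=1$. By (12),

$$
\mathcal E(0)-\mathcal E(1)=F_*\ge2U+\varepsilon-\eta\ge B/2,
$$

which proves (13). From now on, suppose that $\Gamma>20B$.

*Step 1: sizes of the parameters.* Let $p$ attain $\Gamma$, and put $\gamma=U-H(p)=\Gamma\sqrt p$. From $20B\sqrt p<\gamma\le B$ we obtain

$$
p<1/400,\qquad m>400,\qquad pB<\gamma/400.\tag{14}
$$

If $\varepsilon>L$, then (4) would give $\gamma\le2pL\le2pB$, contradicting (14). So $\varepsilon\le L$ and $B=U+\varepsilon$.

Inequality (4) also gives $\gamma\eta\le p\varepsilon^2\le pB^2<\gamma^2/400$, so $\eta<\gamma/400$. Finally, the choice $z=\theta_*$ gives $F_*\le3U+\varepsilon\le3B$.

*Step 2: a lower bound on $F(0,b)$ for $b\le3/4$.* Let $g_1(s)=\psi(s)+Ls$ and $g_2(s)=\Psi(s)-Ls$. The function $g_1$ is nondecreasing on $[\theta_*,\infty)$. We claim that there is $x_0$ with $(1-b)x_0\ge\theta_*$ such that $g_2$ is nonincreasing on $[0,x_0]$.

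If $\theta_*\le1/4$, take $x_0=1$. Otherwise $B\ge U>L/4$. By (4) and (14), some $s$ then satisfies $g_2(s)\le-\gamma/p<-100L$. Since $g_2\ge-4L$ on $[0,4]$, we have $s>4$, and convexity makes $g_2$ nonincreasing on $[0,4]$. Take $x_0=4$.

Given $x,y\ge0$, put $\sigma=(1-b)x+by$. Let $x'$ be the point of $[x,\sigma/(1-b)]$ closest to $x_0$. Either $x'=x$ or $x\le x'\le x_0$, so $g_2(x')\le g_2(x)$. Either $(1-b)x'=\sigma$ or $x'\ge x_0$, so $g_1((1-b)x')\le g_1(\sigma)$. Hence

$$
R_b\le g_1((1-b)x')+(1-b)g_2(x')\le g_1(\sigma)+(1-b)g_2(x)=\psi(\sigma)+(1-b)\Psi(x)+Lby .
$$

Inserting this in (10) and using (12), we get

$$
F(0,b)\ge R_b+b\min_{y\ge0}\{\Psi(y)+2Ly\}\ge R_b+b\,(U+\varepsilon-\eta).\tag{15}
$$

In particular, $R_b$ is finite.

*Step 3: averaging over the minibatch.* Take $\beta=\alpha_{1/2}$ and $q=4p$. The proportions $a$ and $b$ are independent. Chebyshev's inequality gives $\mathbb P(a<p)\le4/(9mp)\le4/9$ and $\mathbb P(|b-\frac12|>\frac14)\le4/m<1/100$. So the event $\{a\ge p,\ \frac14\le b\le\frac34\}$ has probability at least $1/2$.

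On this event $H(a)\le H(p)$, and (11) and (15) give

$$
F(0,b)-F(a,b)\ge(\gamma-\eta)/4-aF_*.
$$

Outside it, the difference is at least $-aF_*$ by Lemma 5. Taking expectations and using Step 1,

$$
\mathcal E(0)-\mathcal E(4p)\ge\frac{\gamma-\eta}8-12pB\ge\frac\gamma{11}=\frac{\Gamma\sqrt q}{22}.
$$

Since $\Lambda\le\Gamma+B\le1.05\,\Gamma$, this proves (13). ∎

#### B.2.3 Proof of Theorem 3

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_l$ be independent centered $d\times d$ matrices with $\|Z_l\|_{\rm op}\le R$. Suppose that $\sum_l\mathbb EZ_lZ_l^\top$ and $\sum_l\mathbb EZ_l^\top Z_l$ have norm at most $V$. Then

$$
\mathbb P\Big(\big\|\textstyle\sum_lZ_l\big\|_{\rm op}\ge t\Big)\le2d\exp\Big(-\dfrac{t^2}{2V+2Rt/3}\Big).
$$

In particular, with probability at least $1-\delta$, the norm is at most $\sqrt{2V\log(2d/\delta)}+\frac23R\log(2d/\delta)$.

*One row.* A minibatch plan has at most $m$ nonzero columns, so $\|\Pi_{I,J}\mathbf 1\|_2\le\kappa/\sqrt m$. Its $i$-th row sum lies in $[0,\mathfrak r]$ and vanishes unless $i\in I$. Its second moment is thus at most $\mathfrak r^2m/n$. Apply the inequality with $d=1$, $R=\mathfrak r$ and $V=k\mathfrak r^2m/n$, and divide by $k$.

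*The marginal vector.* By independence, $\mathbb E\|Z\mathbf 1\|_2^2\le\kappa^2/(km)$. The vectors $\Pi_{I,J}\mathbf 1$ are nonnegative, so replacing one minibatch changes $\|Z\mathbf 1\|_2$ by at most $\sqrt2\,\kappa/(k\sqrt m)$. By McDiarmid's inequality, $\|Z\mathbf 1\|_2$ exceeds its mean by $t$ with probability at most $e^{-kmt^2/\kappa^2}$.

*The whole plan.* Take $Z_l=\Pi_{I^l,J^l}-\overline\Pi^m$, so that we may use $R=2\kappa/m$. The rows of $\Pi_{I,J}$ outside $I$ vanish, hence $\Pi_{I,J}\Pi_{I,J}^\top\preceq(\kappa/m)^2\operatorname{diag}(\mathbf 1_I)$. Therefore

$$
\mathbb EZ_lZ_l^\top\preceq\mathbb E\,\Pi_{I,J}\Pi_{I,J}^\top\preceq\frac{\kappa^2}{mn}\,\mathrm{Id}.
$$

The same holds for the transpose. Apply the inequality with $d=n$ and $V=k\kappa^2/(mn)$, and divide by $k$. ∎

## C. Proofs for the usual penalties

### C.1 Proof of Proposition 1

In each case $U=U(L)\ge\frac12\min(L,\tau)$ by the formulas below, so the lower bound follows from (3). For the upper bound we may take $\varepsilon=0$, because $H$ increases with $\varepsilon$.

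*Kullback-Leibler.* Here $U=\tau(1-e^{-L/\tau})$ and $H(p)=\tau(1-\sqrt p)^2$. Hence

$$
\frac{U-H(p)}{\sqrt p}=\tau\Big(2-\sqrt p-\frac{e^{-L/\tau}}{\sqrt p}\Big)\le2\tau\big(1-e^{-L/(2\tau)}\big)\le\min(L,2\tau).
$$

*Pearson.* Here $U=L-L^2/(4\tau)$ for $L\le2\tau$, and $U=\tau$ otherwise. The minimizer in $H(p)$ is $\theta=2p/(1+p)\le\sqrt p$. Thus $U-H(p)\le U-\psi(\theta)\le\min(L,2\tau)\sqrt p$.

*Total Variation.* Here $U=\min(L,\tau)$ and $H(p)=\tau(1-p)$, so $U-H(p)\le Up$. ∎

### C.2 Proof of Proposition 2

(a) By (4), $\Gamma_m(\bar M)\le\Psi^*(\bar M)$. This is finite under either assumption.

(b) Let $L_0=\tau\phi'_\infty$ and $\gamma_0=U(M)-U(L_0)>0$. Then $L_0<M$. We first show that $H(a)\le U(L_0)$ for all $a\in(0,1]$. Let $\theta\le1$ attain $U(L_0)$. If $\theta\ge a$, convexity gives $a\psi(\theta/a)\le L_0\theta$, and the claim follows. If $\theta<a$, then $H(a)\le\psi(a)\le\psi(\theta)\le U(L_0)$.

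We now use the notation of Section B.2.2. By (10), $F(0,b)\ge bU(M)$. Since $\psi'(1)=0$, we have $R_b\le\psi(1-b)=o(b)$ as $b\to0$. Choose $b_0\in(0,1/3)$ such that $R_b\le b\gamma_0/2$ for $b\le3b_0$. For $a>0$ and $b\in[b_0,3b_0]$, inequality (11) gives

$$
F(0,b)-F(a,b)\ge b_0\gamma_0/2-aF_*.
$$

In all other cases the difference is at least $-aF_*$, and $F_*\le M$.

Take $\beta=\alpha_{2b_0}$ and $q=1/m$. Then $\mathbb P(a>0)\ge1-1/e$, $\mathbb P(b\in[b_0,3b_0])\to1$ and $\mathbb E[aF_*]\le M/m$. So $\mathcal E(0)-\mathcal E(1/m)\ge b_0\gamma_0/4$ for all large $m$. Lemma 4 gives the claim with $c_0=b_0\gamma_0/28$. ∎
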